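# Model selection and estimation in the matrix normal graphical model with unknown row and column noise

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H12, 62H22

*Keywords:* Gaussian graphical model; Matrix normal distribution; Measurement error; Minimax rate; Polynomial time; Sparsistency

## Abstract

The matrix normal graphical model for multi-tissue expression data is obtained by discarding an additive noise term. We keep this term. It may exceed the signal by any fixed factor in operator norm, and may have a different unknown covariance within every row and every column. We assume that the two covariance factors of the signal have bounded absolute row sums, and that a fixed fraction of the rows and columns have a partner with non-vanishing covariance. From a single $p\times q$ matrix with $p$ and $q$ comparable, we estimate the off-diagonal parts of both factors, up to scale, in polynomial time and with entrywise error $O(\sqrt{\log p/q})$. This is the minimax rate of the model without noise. With three or more matrices of any shape, and above a necessary sample size threshold, the rate is also optimal in the noise level. Both graphs are recovered exactly if the precision matrices are well conditioned, have bounded degree and non-vanishing edge weights, and satisfy a unique-neighbor condition. The last condition is not needed for independent noise.

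## 1. Introduction

The matrix normal graphical model (MNGM) assigns to a $p\times q$ random matrix the covariance $V\otimes U$. The zeros of $A=U^{-1}$ and $B=V^{-1}$ define a graph on the rows and a graph on the columns. Yin and Li [22] used it to infer gene and tissue networks and analyzed the penalized likelihood estimator of [2]. Sharper rates followed in [14,21,15], and Zhou [24] showed that one matrix can suffice. For the unpenalized estimator, near-optimal bounds without eigenvalue conditions are now available [9,10].

These results require the covariance of the observations to be separable. The expression model behind the MNGM is not separable. In [20] and in Eq. (1) of [22], the matrix normal term is a gene–tissue interaction, observed together with noise that is then assumed negligible. Noise shared by the genes of one tissue, or by the tissues of one gene, enters the row and column sample covariances directly, and more data do not remove the bias.

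Several papers retain a noise term. Stegle et al. [19] fit i.i.d. noise, and Dahl et al. [4] fit correlated noise when one factor is known. Rudelson and Zhou [17] study Kronecker sum covariances. Closest to our work, Masak and Panaretos [16] remove banded noise by shifted partial traces. They need a known ordering of the indices and a nonzero shifted trace, and their guarantees concern a growing number of replicates. For vector data, noise of unknown variance can make the graph unidentifiable [12,23].

We ask whether both networks can be learned from one matrix when the noise covariance within rows and within columns is bounded but otherwise unknown. There are then of order $pq(p+q)$ nuisance parameters and only $pq$ observed numbers. Suppose that $U$ and $V$ have bounded absolute row sums and linearly many non-vanishing off-diagonal entries, and that $p\asymp q$. Our main theorem shows that, at any fixed noise level, the off-diagonal parts of $U$ and $V$ can be estimated up to scale at the noiseless minimax rate, in polynomial time. Under conditions on the precision matrices, exact recovery of both graphs follows. The theorem also covers non-Gaussian data that are Lipschitz images of a Gaussian vector.

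The difficulty is that the noise can cancel the signal in both sample covariances, leaving alternating methods with no starting point. In fact, the model contains a bipartite version of the problem of matching correlated Gaussian matrices. For Wigner matrices, Ding and Li [7] solved that problem in polynomial time at any constant correlation; see [11] for geometric graphs. We take from [7] the plan of enumerating a few seeds and amplifying their signal with features of growing dimension. Related ideas for hidden cliques appear in [3,5]. In these works the noise law is specified and the unknown is a permutation or a subset. Here the factors are general matrices and the noise law is unknown.

Our main new tool is a way to reuse one matrix over many rounds. Each round is quantized, so its output takes few bits per row to describe, compared with the signal that it carries. Isoperimetry then converts all dependence on earlier rounds into a small perturbation of most rows. Description length is used for a similar purpose in adaptive data analysis [8].

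Section 2 gives the model and Section 3 the procedure. Section 4 states the theorems, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2. Matrix normal graphical model with row and column noise

Let $Y_1,\dots,Y_n$ be independent copies of a $p\times q$ matrix $Y$, where $p\ge q\ge2$. As in [22], we take the mean to be zero. The model is
$$Y=\sqrt\rho\,Z+\epsilon,\qquad \operatorname{vec}(Z)\sim N(0,V\otimes U). \tag{1}$$
The noise $\epsilon$ is independent of $Z$. Two of its entries are uncorrelated if they share neither a row nor a column. We use only the following two properties of $Y$.

**(A)** The vector $\operatorname{vec}(Y)$ has mean zero and is the image of a standard Gaussian vector under a 1-Lipschitz map.

**(B)** For some $\rho\in(0,1]$, $E(Y_{ij}Y_{kl})=\rho\,u_{ik}v_{jl}$ whenever $i\ne k$ and $j\ne l$.

For Gaussian data, (A) says that the covariance has operator norm at most one, which is a choice of units. If the signal and noise covariances originally have norms $1$ and $\sigma^2$, rescaling gives $\rho=1/(1+\sigma^2)$.

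We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator (or Euclidean), Frobenius and entrywise maximum norms, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. A symmetric matrix with zero diagonal is *hollow*. A *signed matching* is a hollow matrix with entries in $\{0,\pm1\}$ and at most one nonzero entry per row. There are at most $(2q)^q$ signed matchings of order $q$.

For every hollow $N$, condition (B) gives
$$E(YNY^T)^\circ=\rho\langle N,V\rangle U^\circ, \tag{2}$$
and likewise for $Y^T$. Thus $U^\circ$ can be estimated once we have a hollow matrix correlated with $V$, and conversely.

The scale and sign of $U^\circ$ can be exchanged with those of $V^\circ$. The diagonal of $U$ is not identifiable, because $V\otimes D$ is an admissible noise covariance for diagonal $D\succeq0$. This can hide the graph. For example, the precision graph of $\{\mathbf 1\mathbf 1^T+\operatorname{diag}(1,0,1)\}/4$ is a path centered at the second vertex. Moving the zero moves the center, and suitable noise makes the three laws of $Y$ equal. Some restriction on the graph is therefore needed for model selection, though not for estimating $U^\circ$.

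For estimation we assume the following, with a constant $\kappa\in(0,1/2]$.

**(C)** The absolute row sums of $U$ and $V$ are at most one. There are at least $\kappa p$ disjoint pairs $\{i,k\}$ with $|u_{ik}|\ge\kappa$, and at least $\kappa q$ disjoint pairs $\{j,l\}$ with $|v_{jl}|\ge\kappa$.

We fix such families and call their members *strong pairs*. The procedure uses $\rho$ and $\kappa$, but does not know the strong pairs.

## 3. Estimation by quantized refinement

Put $\gamma=\kappa^2/2$ and $c_0=\sqrt{\gamma\kappa}/4$. Give each row and each column an independent fair bit, fixed throughout. All ties and choices of basis are resolved by fixed rules.

### 3.1. One refinement step

The input is a matrix $Y$ with rows $y_1^T,\dots,y_p^T$, a hollow matrix $N$ of rank at most an integer $r$, and numbers $s,w>0$. The output $M=\mathcal R(Y,N;r,s,w)$ is computed as follows. When the input is $Y^T$, the roles of $p$ and $q$ are exchanged.

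- **R1.** Let the columns of $\Psi$ be an orthonormal basis of the range of $N$, and let $z_i=\Psi^Ty_i$. If $\|z_i\|>r$, set $\hat z_i=0$. Otherwise round each coordinate of $z_i$ to the nearest multiple of $1/r$ to get $\hat z_i$. Put $T_{ik}=\hat z_i^T\Psi^TN\Psi\hat z_k$.
- **R2.** Let $\tau=\gamma\kappa s/2$. Set $M_{ik}=\operatorname{sgn}(T_{ik})$ if $i$ and $k$ have different bits and $|T_{ik}|\ge\tau$. Set $M_{ik}=0$ otherwise.
- **R3.** While $M$ has more than $(p/w)^2$ nonzero entries, choose a row with the most nonzero entries and set that row and the corresponding column to zero.

The *color* of row $i$ consists of its bit and $\hat z_i$. For $r\ge10$ there are at most $2(2r^2+1)^r\le2^{r^2}$ colors. After R2, rows of the same color are equal, and R3 cannot increase the rank. Hence
$$\operatorname{rank}(M)\le2^{r^2},\quad\text{and, given }N,\ M\text{ depends on }Y\text{ only through the colors.} \tag{3}$$

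### 3.2. Estimation of the covariance factors

We consider two settings.

- *Setting I:* $n=1$ and $p\le\alpha q$ for a constant $\alpha$. Put $Y'=Y''=Y_1$ and $m=1$.
- *Setting II:* $n\ge3$, with no restriction on $p/q$. Put $Y'=Y_1$, $Y''=Y_2$ and $m=\lceil n/2\rceil$.

Let $K=\lceil C_1\rho^{-2}\log(2/\rho)\rceil$, where $C_1$ is a large constant. Let $p_t=p$ for odd $t$ and $p_t=q$ for even $t$.

**Step 1 (candidates).** If $K>\kappa q$, the candidates are all signed matchings on the columns. Otherwise, for each signed column matching $M_0$ with $K$ pairs, put
$$r_0=2K,\qquad N_0=M_0/\sqrt{r_0},\qquad s_0=\rho\sqrt{r_0}.$$
For $t=0,1,\dots$, compute
$$w_{t+1}=\min\{r_t^6,\ c_0\sqrt{p_{t+1}}\},\qquad M_{t+1}=\mathcal R(Y^{(t)},N_t;r_t,s_t,w_{t+1}),$$
where $Y^{(t)}=Y'$ for even $t$ and $Y^{(t)}=(Y'')^T$ for odd $t$. Stop if $w_{t+1}=c_0\sqrt{p_{t+1}}$. Otherwise continue with
$$r_{t+1}=2^{r_t^2},\qquad N_{t+1}=\frac{w_{t+1}}{p_{t+1}}M_{t+1},\qquad s_{t+1}=\rho w_{t+1}.$$
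In the last matrix, zero out all rows and columns having more than $L=\lceil4/(\gamma c_0^2)\rceil$ nonzero entries. Split the remainder into at most $2L$ signed matchings by greedy edge coloring, and add them to the candidates.

**Step 2 (selection).** For signed matchings $M$ on the rows and $N$ on the columns, define
$$\Phi(M,N)=\frac1m\sum_{\nu\le m}\langle M,Y_\nu NY_\nu^T\rangle .$$
For each candidate, maximize $\Phi$ over its other argument. This is a maximum weight matching problem. Let $(\hat M,\hat N)$ be the best pair found.

**Step 3 (estimation).** In Setting II, put
$$\hat U=\frac{\sum_{\nu>m}Y_\nu\hat NY_\nu^T}{\rho q(n-m)},\qquad \hat V=\frac{\sum_{\nu>m}Y_\nu^T\hat MY_\nu}{\rho p(n-m)}.$$

In Setting I no fresh data remain, so we first stabilize the weights. For a small constant $\theta>0$, let $f(x)=\operatorname{sgn}(x)\min\{(|x|-\theta)_+,1\}$. Put $T=(Y_1\hat NY_1^T)^\circ/(\rho q)$ and form the graph of pairs with $|T_{ik}|>\theta$. While some vertex has more than $\lfloor2/\theta\rfloor$ neighbors, delete it together with $\lfloor2/\theta\rfloor+1$ of them. Let $\bar M_{ik}=f(T_{ik})$ if both $i$ and $k$ remain, and $\bar M_{ik}=0$ otherwise. Set
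$$\hat V=Y_1^T\bar MY_1/(\rho p).$$
Obtain $\hat U$ from $\hat M$ in the same way, with rows and columns exchanged.

### 3.3. Selection of the graphs

Let $d$ bound the degrees, and let $\eta>0$ be a small constant. For each nonempty set $S$ of at most $d+1$ rows, let $x_S$ minimize $\max_{k\notin S}|(\hat Ux)_k|$ over vectors supported in $S$ with $\|x\|_\infty=1$. Call the minimum $\operatorname{res}(S)$. It is found by $|S|$ linear programs.

Process the sets in order of size. Accept $S$ if $\operatorname{res}(S)\le\eta$ and $x_S$ is at distance more than $\sqrt\eta$ from the span of every collection of at most $d+1$ vectors $x_{S'}$ from smaller accepted sets. Abort if more than $p$ sets are accepted.

For each $i$, compute $(\hat U^\circ x_S)_i/(x_S)_i$ for the accepted sets containing $i$. Let $\hat\Gamma_i$ be the set whose value is farthest from the median of these values. It estimates the closed neighborhood of $i$, and $(x_{\hat\Gamma_i})_k/(x_{\hat\Gamma_i})_i$ estimates $a_{ik}/a_{ii}$. The column graph is treated in the same way.

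## 4. Finite-sample theorems

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$, on $\alpha$ in Setting I, and on $d$ where it appears.

### 4.1. Rates of convergence

**Theorem 1** (Rate of convergence). *Assume* (A)–(C) *and $n\rho^2q\ge C\log p$. With probability at least $1-1/q$, there are scalars $\lambda_U,\lambda_V$ with absolute values in $[c,1]$ for which the following bounds hold.*

(i) *If $n=1$ and $p\le\alpha q$, then*
$$\|\hat U^\circ-\lambda_UU^\circ\|_\infty+\|\hat V^\circ-\lambda_VV^\circ\|_\infty\le\frac C{\rho^2}\sqrt{\frac{\log p}{q}}.$$

(ii) *If $n\ge3$, then*
$$\|\hat U^\circ-\lambda_UU^\circ\|_\infty\le\frac C\rho\sqrt{\frac{\log p}{nq}},\qquad \|\hat V^\circ-\lambda_VV^\circ\|_\infty\le\frac C\rho\sqrt{\frac{\log q}{np}}.$$

*If* (B) *also holds for $i=k$, $j\ne l$, the bound for $\hat U$ includes the diagonal, and symmetrically for $\hat V$. The procedure uses at most $np^Cq^{C\rho^{-2}\log(2/\rho)}$ operations on real numbers, counting square roots and rounding.*

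The next theorem gives lower bounds in the much smaller model with white noise of known variance. For $\rho=1$, this is the MNGM itself.

**Theorem 2** (Lower bound). *Let $q\ge112$ and $\kappa\le1/16$. In* (1)*, let $\epsilon$ have independent $N(0,1-\rho)$ entries. For every estimator $\tilde U$ there are $U,V$ satisfying* (C) *such that, with probability at least $1/2$,*
$$\inf_{\lambda\in\mathbb R}\|\lambda\tilde U^\circ-U^\circ\|_\infty\ge c\min\Big\{1,\ \frac1\rho\sqrt{\frac{\log p}{nq}}\Big\}.$$
*The same holds for $V$ with $p$ and $q$ exchanged.*

Part (ii) of Theorem 1 is therefore optimal jointly in $n,p,q$ and $\rho$, and so is its sample size condition. Part (i) is optimal for each fixed $\rho$. In this sense, unknown row and column noise leaves the rate of the MNGM unchanged.

### 4.2. Sparsistency

Let $\Gamma_i$ consist of $i$ and its neighbors. For a vertex set $W$, let $\partial W$ be the set of vertices outside $W$ with exactly one neighbor in $W$. We impose the following conditions on $A$, and their analogues on $B$.

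**(D)** The degrees are at most $d$, $\|A\|\le1/\kappa$, and $|a_{ik}|\ge\kappa$ on every edge.

**(E)** If $|W|\ge2$ and $i\in W$, then $|W\cup\partial W|>|\Gamma_i|$.

Condition (E) is a unique-neighbor property of the kind used for expander codes [18]. It excludes vertices of degree one, but allows isolated vertices and triangles.

**Proposition 4.1.** *Condition* (E) *holds for every graph of girth at least seven with no vertex of degree one, and for all sufficiently large periodic square and triangular lattices.*

Under (D) and the row sum bound, strong pairs exist, with a smaller $\kappa$, as soon as a fixed fraction of the vertices are not isolated. Indeed, for an edge $\{i,k\}$, the equation $(UA)_{ik}=0$ forces $\max_{j\ne i}|u_{ij}|\ge c$. The entries of this size form a graph of bounded degree, which then has a matching of linear size.

**Theorem 3** (Exact recovery). *Assume* (A)–(E)*. Suppose that $\rho^4q\ge C\log p$ in Setting I, or that $n\rho^2q\ge C\log p$ in Setting II. With probability at least $1-1/q$, both graphs are recovered exactly. The ratios $a_{ik}/a_{ii}$ and $b_{jl}/b_{jj}$ are estimated uniformly at the respective rates of Theorem 1. The additional time is $p^{O(d)}$.*

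*If* (B) *also holds for $i=k$, $j\ne l$, a simpler selection step gives the same conclusion for $A$ without* (E)*, and symmetrically for $B$.*

In particular, (E) is not needed for either graph when the noise entries are independent with unknown variances. The proof of Theorem 2 shows that $n\rho^2q\ge c\log p$ is necessary for recovery under (A)–(E) when $d\ge2$ and $\kappa\le1/16$.

### 4.3. The computational effect of noise

Let $p=q$ be even. Let $P$ and $Q$ be the adjacency matrices of independent uniform perfect matchings between the two halves of $\{1,\dots,p\}$. Given $P$ and $Q$, let the observations be Gaussian with covariance
$$I/2+\rho\,Q\otimes P/16. \tag{4}$$
This is model (1) with $U=I/2+P/4$, $V=I/2+Q/4$ and noise covariance
$$I/2-\rho\,(I/4+I\otimes P/8+Q\otimes I/8)\succeq0.$$
Conditions (A)–(C) hold with $\kappa=1/4$. Yet every row and every column, taken alone, is white noise. The population version of the iteration in [22], started at $B=I$, returns two empty graphs.

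**Theorem 4.** *Let $E_1$ refer to $n$ observations from this mixture, and $E_0$ to $n$ observations with covariance $I/2$. Every polynomial $g$ of degree at most $8/(n\rho^2)$ in the data satisfies*
$$|E_1g-E_0g|\le\tfrac12\rho\sqrt n\,\{\operatorname{var}_0(g)\}^{1/2}.$$

The proof adapts the graph-counting calculation in [6]. By (7) and (8) below, $\Phi(\hat M,\hat N)$ distinguishes the two laws once $n\rho^2q\ge C\log p$. Theorem 4 is thus evidence, though not a proof, that for fixed $n$ the exponent of the running time must grow as $\rho\to0$.

## 5. Discussion

Under (A)–(C), the noise in the multi-tissue model need not be small, independent, or estimable. Covariances between different genes in different tissues suffice for the noiseless rate, and at a fixed noise level they can be located in polynomial time.

Two questions remain open for a single matrix. Our bound exceeds the lower bound by a factor $1/\rho$, and it requires $p\asymp q$. Both restrictions disappear with three matrices. The procedure also has a large exponent and large constants. It establishes what is possible in polynomial time, and we make no claim about its performance at the dimensions of current expression studies.

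## Appendix

We first collect standard concentration bounds. A concatenation of independent vectors satisfying (A) again satisfies (A).

**Lemma A.1.** *Let $x$ be a centered 1-Lipschitz image of a standard Gaussian vector.*

(a) *We have $\|\operatorname{cov}(x)\|\le1$, and $\Pr\{g(x)>Eg(x)+t\}\le e^{-t^2/2}$ for every 1-Lipschitz $g$ and $t>0$.*

(b) *For every matrix $H$ and $t>0$, with an absolute constant $C$,*
$$\Pr\{|x^THx-Ex^THx|>C(\|H\|_F\sqrt t+\|H\|t)\}\le2e^{-t}.$$

(c) *Fix at most $e^t$ sets, each containing $x$ with probability at least $1/2$. With probability at least $1-e^{-t}$, every one of them contains a point $x'$ with $\|x-x'\|^2\le5t$.*

**Proof.** Part (a) follows from the Gaussian Poincaré and concentration inequalities [13]. Part (b) is the Hanson–Wright inequality of Adamczak [1], which holds for centered vectors with the concentration property in (a). By Gaussian isoperimetry [13], $x$ is farther than $2\sqrt t$ from a set of probability at least $1/2$ with probability at most $e^{-2t}$. A union bound gives (c). □

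The next lemma is the main step. It applies to $Y$ and to $Y^T$, since it does not use $p\ge q$.

**Lemma A.2.** *Assume* (A)–(C)*, and suppose that at least $\kappa p/3$ strong row pairs have different bits. Let $e\le w\le c_0\sqrt p$, $\ell=\log w$ and $h\ge1/\ell$. Let $\mathcal N$ be a fixed family of at most $e^{hp}$ hollow matrices of rank at most $r$. Suppose that every $N\in\mathcal N$ satisfies*
$$\|N\|_F\le1,\qquad \gamma s\le\rho\langle N,V\rangle\le s, \tag{5}$$
$$s\ge C_0\ell(\sqrt h+h+\|N\|),\qquad r\ge C_0\ell(1+h), \tag{6}$$
*where $C_0$ is a sufficiently large constant depending on $\kappa$. Then, with probability at least $1-e^{-hp}$,*
$$\langle\mathcal R(Y,N;r,s,w),U\rangle\ge\gamma p\qquad\text{for all }N\in\mathcal N.$$

**Proof.** Put $\zeta=\kappa^2/144$, $c_1=\kappa^2/4000$ and $\beta=c_1/\ell$. Fix $N\in\mathcal N$ and let $\mu=\rho\langle N,V\rangle$.

*A set of typical matrices.* Let $X$ be a $p\times q$ matrix with rows $x_i^T$. Call an ordered pair $i\ne k$ *deviant* if $|x_i^TNx_k-\mu u_{ik}|>\tau/4$. Call $i$ *heavy* if $\|Nx_i\|^2>1/\beta$ or $\|\Psi^Tx_i\|>r/2$.

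Suppose that $X$ has the law of $Y$. Condition (6) gives $s^2\ge C_0^2\ell$ and $s/\|N\|\ge C_0\ell$. By (2) and Lemma A.1(b), a given pair is deviant with probability at most
$$2\exp\{-c\min(\tau^2,\tau/\|N\|)\}\le\zeta w^{-2}.$$
Also $E\|Nx_i\|^2\le1$ and $E\|\Psi^Tx_i\|^2\le r$. A given row is therefore heavy with probability at most $\beta+4/r\le2\beta$.

Let $\mathcal G_N$ be the set of matrices $X$ such that

- there are at most $6\zeta p^2/w^2$ deviant pairs;
- the sum of $|u_{ik}|$ over deviant pairs is at most $6\zeta p$;
- there are at most $12\beta p$ heavy rows.

By Markov's inequality and (C), each requirement fails with probability at most $1/6$. Lemma A.1(c) now applies. With probability at least $1-e^{-hp}$, for every $N\in\mathcal N$ there is $X\in\mathcal G_N$ with $\|Y-X\|_F^2\le5hp$. Fix such $N$ and $X$. The rest of the proof is deterministic.

*Most rows are only slightly perturbed.* Call $i$ *bad* if it is heavy for $X$ or if $\|y_i-x_i\|^2>5h/\beta$, and *good* otherwise. The number $b$ of bad rows is at most $13\beta p$.

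For good $i$, (6) gives $\|z_i\|\le r/2+\sqrt{5h/\beta}\le r$, so $\|\hat z_i-z_i\|\le1$. The vector $e_i=y_i-x_i+\Psi(\hat z_i-z_i)$ thus has norm at most $C\sqrt{h\ell}$. Since $\Psi\Psi^T$ projects onto the range of $N$, we have $T_{ik}=(x_i+e_i)^TN(x_k+e_k)$. For good $i$ and $k$ it follows that
$$|T_{ik}-x_i^TNx_k|\le\frac{\|e_i\|+\|e_k\|}{\sqrt\beta}+\|e_i\|\|e_k\|\le C\ell(\sqrt h+h)\le\tau/4.$$

If the pair is also not deviant, then $|T_{ik}-\mu u_{ik}|\le\tau/2$. This has two consequences for such a pair. First, if R2 selects it, then $M_{ik}=\operatorname{sgn}(u_{ik})$ and $|u_{ik}|\ge\gamma\kappa/4$. Second, if it is strong and has different bits, then $|\mu u_{ik}|\ge2\tau$, so R2 selects it.

*Few rows are deleted.* After R2, the number of nonzero entries with both indices good is at most
$$\frac{4p}{\gamma\kappa}+\frac{6\zeta p^2}{w^2}\le\frac{p^2}{2w^2},$$
because $w^2\le c_0^2p$. While R3 runs, at least half of the nonzero entries therefore have a bad index. Each deletion then removes at least a fraction $1/(2b)$ of the nonzero entries. So R3 makes at most $\lceil4b\ell\rceil\le65c_1p$ deletions, and none if $b=0$.

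*The signal survives.* Consider the pairs that are deviant, or that have a bad or deleted index. By (C), their total $|u_{ik}|$ is at most $(6\zeta+156c_1)p$. On every other pair, $M_{ik}u_{ik}\ge0$, and $M_{ik}u_{ik}=|u_{ik}|$ if the pair is strong with different bits. Hence
$$\langle M,U\rangle\ge\tfrac23\kappa^2p-2(6\zeta+156c_1)p\ge\gamma p.\qquad\square$$

**Proof of Theorem 1.** Put $\delta=\{\log p/(n\rho^2q)\}^{1/2}$. By assumption, $\delta$ is smaller than any constant that we need. We exclude fewer than ten events, each of probability at most $1/(10q)$ when the constants are large enough.

*Part 1: some candidate is correlated with the truth.* We show that the list contains a row matching with $\langle M,U\rangle\ge cp$ or a column matching with $\langle N,V\rangle\ge cq$. If $K>\kappa q$, take the strong column pairs with their correct signs.

Suppose that $K\le\kappa q$. Then $q$ is large when $C_1$ is large. With probability at least $1-2e^{-\kappa q/18}$, a third of the strong pairs on each side have different bits. Condition on such bits. Follow the run whose seed $M_0$ consists of $K$ fixed strong pairs with their correct signs. Then $N_0$ is nonrandom and satisfies (5).

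In round $0$, use Lemma A.2 with $\mathcal N=\{N_0\}$ and $h=1/\ell$. Here $\ell\le6\log(2K)$ and $\|N_0\|\le1/s_0$. For large $C_1$,
$$r_0\ge s_0^2=2\rho^2K\ge9C_0^2\ell,$$
which implies (6). The failure probability is at most $e^{-p/\log p}$.

For a round $t\ge1$, write $R=r_{t-1}$. We count the possible values of $N_t$, using (3) and $\sum_{j<t}r_j^2\le2R^2$.

In Setting I, run the recursion with arbitrary colors in every earlier round. This gives a nonrandom family that contains $N_t$ and has size at most $\exp(2R^2p)\le\exp(2\alpha R^2p_{t+1})$.

In Setting II, set $\alpha=1$. For even $t$ the same count applies, since $p_{t+1}=p$. For odd $t$, condition on $Y_1$. Then $N_t$ is determined by the earlier column colors alone. This gives a family of size at most $\exp(2R^2q)=\exp(2R^2p_{t+1})$, independent of $Y_2$.

In each case, apply Lemma A.2 with $h=2\alpha R^2$ to the members of the family that satisfy (5), with $U$ in place of $V$ for odd $t$. Their ranks are at most $r_t$ by (3). We have
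$$s_t=\rho R^6,\qquad r_t=2^{R^2},\qquad \ell=\log w_{t+1}\le6R^2.$$
Both right-hand sides in (6) are at most $36C_0\alpha R^4$. Since $\rho R^2\ge\rho^2K\ge C_1\log2$, condition (6) holds for large $C_1$. The failure probabilities sum to at most $\sum_{t\ge1}\exp(-2r_{t-1}^2q)$.

Outside these events we argue by induction. If $N_t$ satisfies (5), then the inner product of $M_{t+1}$ with the corresponding factor is at least $\gamma p_{t+1}$. By (C), it is at most $p_{t+1}$. Step R3 ensures $\|M_{t+1}\|_F\le p_{t+1}/w_{t+1}$. Thus $N_{t+1}$ satisfies (5).

The last matrix, say $M_t$, has at most $p_t/c_0^2$ nonzero entries. At most $\gamma p_t/4$ of its rows have more than $L$ of them. Removing these rows and columns lowers the inner product by at most $\gamma p_t/2$. One of the resulting matchings therefore has inner product at least $\gamma p_t/(4L)$.

*Part 2: selection.* For signed matchings, $\|N\otimes M\|_F\le\sqrt{pq}$ and $\|N\otimes M\|\le1$. Apply Lemma A.1(b) with $t=Cp\log p$ and take a union bound over all pairs of signed matchings. This gives
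$$\max_{M,N}|\Phi(M,N)-\rho\langle M,U\rangle\langle N,V\rangle|\le C\Big(p\sqrt{\frac{q\log p}{m}}+\frac{p\log p}{m}\Big)\le C\rho pq\delta. \tag{7}$$
Pair the candidate from Part 1 with the correctly signed strong pairs on the other side. By (7), this pair has $\Phi\ge c\rho pq$, and hence
$$\Phi(\hat M,\hat N)\ge c\rho pq. \tag{8}$$
A second use of (7) gives $\langle\hat M,U\rangle\langle\hat N,V\rangle\ge c_2pq$ for a constant $c_2\in(0,1]$. By (C),
$$c_2\le|\langle\hat M,U\rangle|/p\le1,\qquad c_2\le|\langle\hat N,V\rangle|/q\le1. \tag{9}$$

*Part 3: Setting II.* The matrices used in Step 3 are independent of $(\hat M,\hat N)$. Put $\lambda_U=\langle\hat N,V\rangle/q$. By (2) and Lemma A.1(b) with $t=C\log p$,
$$\|\hat U^\circ-\lambda_UU^\circ\|_\infty\le\frac C{\rho q}\Big(\sqrt{\frac{q\log p}n}+\frac{\log p}n\Big)\le C\delta.$$
The same argument with $t=C\log q$ gives the bound for $\hat V$.

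*Part 4: Setting I.* Write $Y=Y_1$ and take $\theta=c_2\kappa/2$. We treat $\hat V$. The proof for $\hat U$ is symmetric, because $p\asymp q$.

The $\ell_4$ norm is 1-Lipschitz, and the entries of $Y$ have bounded fourth moments. By Lemma A.1(a), we may assume that
$$\max_j\sum_iY_{ij}^4\le Cp,\qquad \max_i\sum_jY_{ij}^4\le Cq. \tag{10}$$
In particular, $\|y_i\|\le C\sqrt q$ for all $i$.

For a signed column matching $N$, consider the matrices $X$ that satisfy
$$\max_i\|x_i\|\le C\sqrt q,\qquad \max_{i\ne k}\Big|\frac{x_i^TNx_k}{\rho q}-\frac{\langle N,V\rangle}{q}u_{ik}\Big|\le C\delta.$$
By Lemma A.1(a) and (b), this set has probability at least $1/2$. There are at most $(2q)^q$ such sets. By Lemma A.1(c), the set belonging to $\hat N$ contains an $X$ with $\|Y-X\|_F^2\le Cp\log p$. Since $\|\hat N\|\le1$,
$$|y_i^T\hat Ny_k-x_i^T\hat Nx_k|\le C\sqrt q\,(\|y_i-x_i\|+\|y_k-x_k\|).$$

Round $\langle\hat N,V\rangle/q$ away from zero to a multiple $\lambda$ of $1/p$. Then $c_2\le|\lambda|\le1$ by (9). With $\eta_i=C\delta+C\|y_i-x_i\|/(\rho\sqrt q)$, we obtain
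$$|T_{ik}-\lambda u_{ik}|\le\eta_i+\eta_k\quad(i\ne k),\qquad \sum_i\eta_i^2\le Cp\delta^2. \tag{11}$$

At most $Cp\delta^2$ indices have $\eta_i>\theta/4$. An edge of the graph in Step 3 between two other indices has $|u_{ik}|>\theta/2$. By (C), each vertex has at most $\lfloor2/\theta\rfloor$ such edges. Every deleted group thus contains an index with $\eta_i>\theta/4$, so at most $Cp\delta^2$ indices are deleted. Increase $\eta_i$ by one for each deleted index. This preserves (11).

Let $M^\lambda$ be the hollow matrix with entries $f(\lambda u_{ik})$, and let $\Delta=\bar M-M^\lambda$. The matrix $\Delta$ is symmetric and has at most $3/\theta$ nonzero entries per row. Since $f$ is 1-Lipschitz and bounded by one, $|\Delta_{ik}|\le\eta_i+\eta_k$. Its absolute row sums $\sigma_i$ therefore satisfy $\sum_i\sigma_i^2\le Cp\delta^2$. By (10) and the Cauchy–Schwarz inequality, for all $j$ and $l$,
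$$|(Y^T\Delta Y)_{jl}|\le\tfrac12\sum_i\sigma_i(Y_{ij}^2+Y_{il}^2)\le Cp\delta. \tag{12}$$

As $\lambda$ ranges over its grid, there are at most $2p+1$ matrices $M^\lambda$. They are nonrandom and satisfy $\|M^\lambda\|\le1$ and $\|M^\lambda\|_F\le\sqrt p$. Put $\lambda_V=\langle M^\lambda,U\rangle/p$. Lemma A.1(b), with a union bound over the grid and the entries, gives
$$\|(Y^TM^\lambda Y)^\circ/(\rho p)-\lambda_VV^\circ\|_\infty\le C\delta.$$
All nonzero terms of $\langle M^\lambda,U\rangle$ have the sign of $\lambda$, and each strong pair contributes at least $2\kappa\theta$ in absolute value. Hence $2\kappa^2\theta\le|\lambda_V|\le1$. Together with (12), this bounds the error by $C\delta/\rho$ and proves (i).

If (B) holds for the diagonal of a factor, so does the corresponding identity (2). The final bounds of Parts 3 and 4 then apply to that diagonal without change.

It remains to count operations. Step 1 enumerates at most $q^{2K}$ seeds, or at most $(2q)^{K/\kappa}$ matchings. Each run has $O(\log p)$ rounds. A new $r_{t+1}$ is formed only if $r_t^6<\sqrt p$, so it has $O(p^{1/6})$ binary digits. Each round and each matching problem takes polynomial time. □

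**Proof of Theorem 2.** Let $H$ be the adjacency matrix of a 7-cycle, and put $F_t=\frac12(I+tH)^{-1}$ for $0\le t\le1/4$. Its absolute row sums are at most one, its eigenvalues lie in $[1/3,1]$, and $\|F_t-F_0\|_F\le Ct$. On an edge of the cycle, $H^2$ vanishes and $H^k$ is at most $2^{k-1}$. The Neumann series then shows that the entry of $F_t$ on an edge has absolute value at least $t/4$.

Let $J=\lfloor p/14\rfloor\ge8$. For $1\le j\le J$, let $U_j$ be block diagonal. Its first $J$ blocks equal $F_{1/4}$. Among the next $J$ blocks, the $j$th equals $F_t$ and the others equal $F_0$. The remaining block is $I/2$. Let $V$ have $\lfloor q/14\rfloor$ blocks $F_{1/4}$, followed by $I/2$. Each block $F_{1/4}$ supplies three strong pairs, so (C) holds.

The covariances $\rho V\otimes U_j+(1-\rho)I$ have eigenvalues in $[1/9,1]$. The pairwise Kullback–Leibler divergences for $n$ observations are therefore at most $Cn\rho^2qt^2$. Take $t=\min\{1/4,c\delta\}$, with $\delta$ as above and $c$ small. By Fano's inequality, every estimator of $j$ errs with probability at least $1/2$ for some $j$.

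If the loss in the theorem is below $t/8$, the largest off-diagonal entry of $\tilde U$ in the second group of blocks, in absolute value, identifies $j$. This proves the bound. The argument does not use $p\ge q$, so it also applies to $V$.

When $n\rho^2q\le c\log p$ for a small enough $c$, we have $t=1/4$. The graphs are then distinct and satisfy (D) and, by Proposition 4.1, (E). This gives the necessity statement after Theorem 3. □

**Proof of Proposition 4.1.** Suppose that the girth is at least seven and that no vertex has degree one. Let $i\in W$, $|W|\ge2$ and $S=W\cup\partial W$. For the neighbors $k$ of $i$, the branches $\Gamma_k\setminus\{i\}$ are disjoint. Each meets $S$, because either $k\in S$ or $k$ has a second neighbor in $W$. Thus $|S|\ge|\Gamma_i|$.

If equality holds, $S$ consists of $i$ and one vertex in each branch. Take $i'\in W\setminus\{i\}$. It has a neighbor $j$ farther from $i$, and $j\notin S$. So $j$ has a second neighbor in $W$, which lies in another branch. This creates a cycle of length at most six, a contradiction.

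For a lattice of degree $d\in\{4,6\}$, only sets with $|W|\le d+1$ need checking. On a large torus, such a set and its neighbors can be placed in the plane. For each of the $d$ unit steps $v$, choose $x\in W$ maximizing $\langle x,v\rangle$. Then $x+v\notin W$, and $x$ is its only neighbor in $W$. These $d$ points are distinct, so $|W\cup\partial W|\ge d+2$. □

**Proof of Theorem 3.** Work on the event of Theorem 1, and let $\xi$ be its error bound for $\hat U$. By the sample size assumption, we may take $\xi\le\eta/(d+1)$. The constants below do not depend on $\eta$. Write $A_i$ for the $i$th column of $A$. By (C) and (D), $I\preceq A\preceq I/\kappa$.

Fix $S$ and put $y=Ux_S$. Then $\|y\|_\infty\le1$, and $|y_k|\le C\{\operatorname{res}(S)+\xi\}$ for $k\notin S$.

Start with $W=S$. Suppose that some $j\notin S$ has exactly one neighbor $i$ in $W$. The equation $(Ay)_j=0$ gives
$$|y_i|\le(d+1)\kappa^{-2}\max_{k\notin W}|y_k|.$$
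Remove $i$ from $W$ and repeat. After at most $d+1$ removals, $W\cup\partial W\subseteq S$. No vertex $i$ with $\Gamma_i\subseteq S$ is removed. Moreover,
$$\Big\|x_S-\sum_{i\in W}y_iA_i\Big\|\le C\{\operatorname{res}(S)+\xi\}, \tag{13}$$
because every coordinate of this vector obeys such a bound and at most $(d+1)^2$ coordinates are nonzero.

If $S=\Gamma_i$, then $i\in W$, and (E) forces $W=\{i\}$. In particular, the sets $\Gamma_i$ are distinct. The vector $A_i/\|A_i\|_\infty$ shows that $\operatorname{res}(\Gamma_i)\le(d+1)\xi\le\eta$. By (13),
$$\|x_{\Gamma_i}-t_iA_i\|\le C\xi\quad\text{for some }t_i\text{ with }c\le|t_i|\le1. \tag{14}$$

We show by induction on size that the accepted sets are exactly the $\Gamma_i$. By (14) and $A\succeq I$, the vector $x_{\Gamma_i}$ is at distance at least $c$ from the span of any $d+1$ vectors $x_{\Gamma_k}$ with $k\ne i$. So $\Gamma_i$ is accepted when $\eta$ is small.

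Now suppose that $S$ is not a closed neighborhood and that $\operatorname{res}(S)\le\eta$. Every $i\in W$ has $|\Gamma_i|<|S|$. This follows from (E) if $|W|\ge2$, and from $\Gamma_i\subsetneq S$ if $W=\{i\}$. By (13) and (14), $x_S$ is within $C\eta<\sqrt\eta$ of the span of at most $d+1$ vectors from smaller accepted sets. So $S$ is rejected.

For $i\in\Gamma_k$, (14), (D) and $UA=I$ give
$$\frac{(\hat U^\circ x_{\Gamma_k})_i}{(x_{\Gamma_k})_i}=\lambda_U\Big(\frac{\mathbf 1\{i=k\}}{a_{ii}}-u_{ii}\Big)+O(\xi).$$
An isolated vertex lies in one accepted set. By (E), every other vertex $i$ lies in at least three. For such a vertex, all the values but one are within $C\xi$ of $-\lambda_Uu_{ii}$, and so is their median. The value for $k=i$ differs from the median by at least $|\lambda_U|\kappa-C\xi$. Hence $\hat\Gamma_i=\Gamma_i$, and (14) gives the bound for the ratios.

For the last assertion, we have $\|\hat U-\lambda_UU\|_\infty\le\xi$. For each $i$, minimize $\max_{k\ne i}|(\hat Ux)_k|$ over vectors with $x_i=1$, $\|x\|_\infty\le1/\kappa$ and at most $d+1$ nonzero entries. The feasible vector $A_i/a_{ii}$ has value at most $C\xi$. For a minimizer $x$, the vector $y=Ux$ therefore satisfies $|y_k|\le C\xi$ for $k\ne i$. From $x=Ay$ and $x_i=1$ we get $\|x-A_i/a_{ii}\|_\infty\le C\xi$. Thresholding $x$ at $\kappa^2/2$ recovers $\Gamma_i$. The same arguments apply to $B$. □

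**Proof of Theorem 4.** Scale the entries to unit variance. Let $X$ collect the entries in the upper halves of the $n$ matrices, and $X'$ those in the lower halves. Under (4), the pair $(P,Q)$ defines a bijection $\pi$ between these two sets of entries. The matched pairs are independent and have correlation $\rho/8$. Mehler's formula gives the likelihood ratio
$$\sum_\omega(\rho/8)^{|\omega|}H_\omega(X)H_{\pi\omega}(X'),$$
where $\omega$ runs over multi-indices and the $H_\omega$ are orthonormal Hermite polynomials.

Average this ratio over $\pi$, and let $\pi'$ be an independent copy of $\pi$. The component of degree $2k$ has squared norm
$$(\rho/8)^{2k}\,E\,\#\{\omega:|\omega|=k,\ \pi^{-1}\pi'\omega=\omega\}.$$

The map $\pi^{-1}\pi'$ permutes the upper rows uniformly. Independently, it permutes the left columns uniformly, and it permutes the right columns with the same cycle type as the left ones. It thus has the cycle type of a uniform element of $S_{p/2}\times S_{p/2}$ acting on $\{1,\dots,2n\}\times\{1,\dots,p/2\}^2$.

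By Burnside's lemma, the expectation counts unlabeled bipartite multigraphs with $p/2$ vertices on each side and $k$ edges, each edge having one of $2n$ colors. Such a graph is specified by two compositions of $k$ giving the nonzero degrees, a pairing of half-edges, and the colors. The count is at most $4^kk!(2n)^k$.

The squared norm is therefore at most $k!(n\rho^2/8)^k$. For $k\le4/(n\rho^2)$, each such bound is at most half the preceding one. Their sum over $k\ge1$ in this range is at most $n\rho^2/4$. The Cauchy–Schwarz inequality completes the proof. □
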